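\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\dl}{\mathrel{{:}{-}}}
\newcommand{\Ind}{\mathit{Ind}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Stage}{\mathit{Stage}}
\newcommand{\End}{\mathit{End}}

\title{On the Hardness of Declarative Database Repairs:\\ One Rule for Two Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the complexity of repairing a database by delta rules. Gilad, Deutch and Roy proved that finding a minimum repair is NP-hard under both independent and step semantics, using a separate reduction from Vertex Cover for each. We give one short reduction from 3SAT that proves both statements with the same fixed rule. It needs no exchange argument and no argument about the order of deletions, and its only external ingredient is the NP-hardness of 3SAT. For completeness, we also prove the rest of their classification: stage and end semantics take polynomial time for every fixed program, and the four semantics are related by size and containment as they stated.
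\end{abstract}

\section{Introduction}\label{sec:intro}

A database that violates its constraints can often be repaired by deleting tuples, and one would like to delete few of them \cite{CM05,LB07}. Which deletions are permitted depends on how the constraints are read. Gilad, Deutch and Roy \cite{GDR20} express constraints as \emph{delta rules} and compare four readings. Under \emph{independent} semantics any tuple may be deleted. Under \emph{step} semantics tuples are deleted one by one, and each deletion must be justified by a rule that applies at that moment. \emph{Stage} and \emph{end} semantics apply the rules in deterministic rounds. Their main theorem \cite[Proposition 4.2]{GDR20} is that minimizing the number of deletions is NP-hard under each of the first two semantics.

Their proof encodes Vertex Cover and meets a different obstacle in each case. Independent semantics may delete an edge in place of a vertex, so they add two rules and argue that a repair containing an edge can be exchanged for a smaller one. Under step semantics, deleting one vertex may destroy the justification for deleting another, so they need a lemma that schedules the deletion of a cover. The shortest earlier route we know to the independent case, through query resilience \cite{FGIM20}, also starts from Vertex Cover and does not address steps. For step semantics we know of no proof other than that of \cite{GDR20}. The following encoding removes both obstacles.

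\begin{example}\label{ex:first}
Store the literals of the formula $(u\lor v)\land(\bar u\lor\bar v)$ as $L(u)$, $L(\bar u)$, $L(v)$, $L(\bar v)$, and its clauses as $C(u,v,v)$ and $C(\bar u,\bar v,\bar v)$. Add four tautological clauses,
\[
C(u,\bar u,\bar u),\qquad C(\bar u,u,u),\qquad C(v,\bar v,\bar v),\qquad C(\bar v,v,v),
\]
and take the rule
\begin{equation}\label{eq:rule}
\Delta_L(x)\dl L(x),\,L(y),\,L(z),\,C(x,y,z).
\end{equation}
The rule deletes the first literal of a clause whose literals are all present. Think of a deleted literal as true. The first tautology lets us delete $L(u)$ and the last lets us delete $L(\bar v)$, in either order. Every clause has then lost a literal, so the rule no longer applies. This repair is the satisfying valuation in which $u$ is true and $v$ is false.
\end{example}

\subsection*{Our Contributions}

\noindent\textbf{One reduction for both semantics.}
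We prove the main theorem of \cite{GDR20} with the program fixed to be rule~\eqref{eq:rule} (Proposition~\ref{prop:hard}). The two tautologies of a variable do two jobs. Since there are two of them, a budget of one deletion per variable can be spent only on literals, which replaces the exchange argument. Since they mention no other variable, each justifies its deletion whatever has happened elsewhere, which replaces the scheduling lemma. We also start from 3SAT, so the reduction from satisfiability to Vertex Cover is no longer needed.

\medskip\noindent\textbf{The remaining classification.}
We include short proofs of the polynomial data complexity of stage and end semantics (Proposition~\ref{prop:ptime}) and of the relationships among the four semantics (Proposition~\ref{prop:rel}). One of the strict containments requires a new example, because the example in \cite{GDR20} shows only an inequality of sizes. The hardness proof uses neither proposition.

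\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Databases and rules.}
A \emph{database} $D$ is a finite set of tuples $R(\mathbf a)$ over a schema of \emph{base} relations. A datalog rule has a head atom and a list of body atoms. An \emph{assignment} of the rule into a set $I$ of tuples replaces variables by constants so that every body atom becomes a member of $I$. It \emph{derives} the tuple that the head becomes. As usual, distinct variables may receive the same constant.

\medskip\noindent\textbf{Satisfiability.}
A \emph{3CNF formula} over $n\ge1$ variables is a set of clauses, each a triple of literals, with repetitions allowed. We write $\bar\ell$ for the negation of a literal $\ell$. A \emph{valuation} gives a truth value to each variable, and it satisfies the formula if every clause has a true literal. We use one published result: 3SAT, the problem of deciding whether a 3CNF formula has a satisfying valuation, is NP-hard \cite{Cook71,Karp72}.

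\section{Framework for Delta Rules}\label{sec:framework}

This section restates the definitions of \cite[Section 3]{GDR20} in terms of the set of deleted tuples.

\subsection{Delta Programs and Stabilizing Sets}

Each base relation $R$ has a companion $\Delta_R$, initially empty, that records deletions from $R$. For a set $S$ of base tuples, let $\Delta(S)=\{\Delta_R(\mathbf a): R(\mathbf a)\in S\}$. Deleting $S\subseteq D$ produces the state
\[
D_S=(D\setminus S)\cup\Delta(S).
\]

\begin{definition}
A \emph{delta rule} has the form $\Delta_R(\mathbf x)\dl R(\mathbf x),Q_1(\mathbf y_1),\dots,Q_m(\mathbf y_m)$, where each $Q_i$ is a base relation or a delta relation. A \emph{delta program} $P$ is a finite set of delta rules.
\end{definition}

Let $T(I)$ be the set of tuples $R(\mathbf a)$ such that some assignment of a rule of $P$ into $I$ derives $\Delta_R(\mathbf a)$. The operator $T$ is monotone. Also $T(D_S)\subseteq D\setminus S$, because the body of a rule contains the tuple that it deletes. Allowing comparisons such as $x<y$ in rule bodies changes none of our arguments.

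\begin{definition}
A set $S\subseteq D$ is \emph{stabilizing} if no rule has an assignment into $D_S$, that is, if $T(D_S)=\emptyset$. The database $D$ is \emph{unstable} if $\emptyset$ is not stabilizing.
\end{definition}

\subsection{Independent and Step Semantics}

\begin{definition}
$\Ind(P,D)$ is a stabilizing set of minimum size.
\end{definition}

\begin{definition}
A \emph{step} replaces $S$ by $S\cup\{t\}$ for some $t\in T(D_S)$. A set is \emph{reachable} if it is obtained from $\emptyset$ by a sequence of steps. $\Step(P,D)$ is a reachable stabilizing set of minimum size.
\end{definition}

Every step enlarges $S$, and a step is possible unless $S$ is stabilizing, so both results exist. Ties are broken arbitrarily. Since step semantics minimizes over fewer sets,
\begin{equation}\label{eq:le}
|\Ind(P,D)|\le|\Step(P,D)|.
\end{equation}

\subsection{Stage and End Semantics}

\begin{definition}
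Start from $S=\emptyset$. Repeating $S\gets S\cup T(D_S)$ until $S$ stops changing gives $\Stage(P,D)$. Repeating $S\gets S\cup T(D\cup\Delta(S))$ instead gives $\End(P,D)$.
\end{definition}

The four results compare as stated in \cite[Proposition 3.20]{GDR20}. We omit the arguments $(P,D)$ and give the proof in the appendix.

\begin{proposition}\label{prop:rel}
For every delta program and every database,
\[
|\Ind|\le|\Step|,\qquad |\Ind|\le|\Stage|,\qquad \Step\subseteq\End,\qquad \Stage\subseteq\End.
\]
There is an instance on which all four relations are strict and $\Stage\subsetneq\Step$, and there is one on which $\Step\subsetneq\Stage$.
\end{proposition}

\section{Complexity of Finding Results}\label{sec:complexity}

\noindent\textbf{Stage and end semantics.}
As in \cite[Proposition 4.1]{GDR20}, the definitions are already algorithms.

\begin{proposition}\label{prop:ptime}
For every fixed delta program $P$, both $\Stage(P,D)$ and $\End(P,D)$ can be computed in time polynomial in the size of $D$.
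\end{proposition}

\begin{proof}
Each iteration has at most $|D|+1$ rounds. A round evaluates $T$ on at most $2|D|$ tuples, which means checking at most $(2|D|)^b$ candidate assignments for a rule with $b$ body atoms.
\end{proof}

\noindent\textbf{Independent and step semantics.}
We now prove the main theorem. Fixing the program only strengthens the statement in \cite{GDR20}, where the program is part of the input.

\begin{proposition}\label{prop:hard}
Let $P$ consist of the single rule
\[
\Delta_L(x)\dl L(x),\,L(y),\,L(z),\,C(x,y,z).
\]
Given an unstable database $D$ and an integer $k$, it is NP-hard to decide whether $|\Ind(P,D)|\le k$, and it is NP-hard to decide whether $|\Step(P,D)|\le k$. This holds even when $k$ is written in unary.
\end{proposition}

\begin{proof}
Let $\varphi$ be a 3CNF formula over $n$ variables. For every literal $\ell$, add the tautology $(\ell,\bar\ell,\bar\ell)$ to $\varphi$. This does not change its satisfying valuations. In polynomial time, form
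\[
D=\{L(\ell):\ell\text{ is one of the $2n$ literals}\}\cup\{C(a,b,c):(a,b,c)\in\varphi\},\qquad k=n.
\]
Any clause gives an assignment into $D$, so $D$ is unstable. For a valuation $\tau$, let $S_\tau$ consist of the $n$ tuples $L(\ell)$ with $\ell$ true under $\tau$.

\begin{enumerate}
\item[(a)] \emph{$S_\tau$ is stabilizing if and only if $\tau$ satisfies $\varphi$.}
Deleting $S_\tau$ leaves all the clauses and exactly the false literals. The remaining assignments are therefore the clauses whose literals are all false.

\item[(b)] \emph{$S_\tau$ is reachable.}
Take the true literals in any order. At the turn of $\ell$, the tuples $L(\ell)$, $L(\bar\ell)$ and $C(\ell,\bar\ell,\bar\ell)$ are still present, and they derive $\Delta_L(\ell)$.

\item[(c)] \emph{Every stabilizing set $S$ with $|S|\le n$ equals some $S_\tau$.}
For each variable $v$, the set $S$ contains $L(v)$, or $L(\bar v)$, or both $C(v,\bar v,\bar v)$ and $C(\bar v,v,v)$. Otherwise a surviving tautology gives an assignment. Different variables involve different tuples here, so $|S|\le n$ forces $S$ to consist of exactly one tuple per variable. That tuple must be $L(v)$ or $L(\bar v)$.
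\end{enumerate}
Together with \eqref{eq:le}, these give
\[
\varphi\text{ satisfiable}
\;\overset{\text{(a),(b)}}{\Longrightarrow}\;
|\Step(P,D)|\le n
\;\Longrightarrow\;
|\Ind(P,D)|\le n
\;\overset{\text{(c),(a)}}{\Longrightarrow}\;
\varphi\text{ satisfiable}.
\]
Hence $\varphi\mapsto(D,k)$ reduces 3SAT to each of the two problems. Since $k\le|D|$, it stays polynomial when $k$ is written in unary.
\end{proof}

\section{Related Work}\label{sec:related}

\noindent\textbf{Delta rules.}
The framework and the classification are due to Gilad, Deutch and Roy \cite{GDR20}. Their reductions are built on the rule $\Delta_{VC}(x)\dl E(x,y),VC(x),VC(y)$, used alone for step semantics and with two further rules for independent semantics. Rule~\eqref{eq:rule} is its ternary analogue, so our shorter argument costs one extra body atom and one extra column. Their scheduling lemma depends on the cover being minimal under inclusion: for instance, no sequence of steps deletes both ends of an isolated edge. By contrast, observation (b) holds for every valuation and every order.

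\medskip\noindent\textbf{Cardinality repairs and resilience.}
When no delta relation occurs in a rule body, independent semantics asks for a cardinality repair under denial constraints. For one such rule, the size of the result is the resilience of the rule's body. Hardness of the independent case with one rule was therefore known. Lopatenko and Bertossi \cite{LB07} encode maximum independent sets with one denial constraint. Freire et al.\ \cite{FGIM20} prove that resilience is NP-complete for the query $R(x),S(x,y),R(y)$, where an edge tuple can always be traded for one of its endpoints. Thapa and Staab \cite{TS26} use Vertex Cover in a model where tuples may be declared undeletable. These results do not require deletions to be derived one at a time, and our proof uses none of them.

\medskip\noindent\textbf{Encodings of satisfiability.}
The ingredients of our reduction are classical. Forcing one choice from each pair $\{v,\bar v\}$ by a tight budget is the truth-setting device of \cite{GJ79}. With one further set per clause, it is the folklore reduction from 3SAT to Hitting Set, which our construction adapts. Duplicating auxiliary tuples to make their deletion too expensive is also an established device (cf.\ \cite{LB07}), and Livshits and Kimelfeld \cite{LK17} reduce satisfiability to cardinality repairs under functional dependencies. Our contribution is the observation that the two orientations of a tautology provide both this duplication and the derivations that step semantics requires.

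\section{Conclusions and Future Work}\label{sec:conc}

One rule and one reduction show that independent and step semantics are both NP-hard. On the databases we construct, every stabilizing set within the budget is reachable in any order, so the two semantics need no separate treatment. We have not tried to determine which other fixed programs are hard under step semantics. A classification in the style of those for resilience \cite{FGIM20} would be a natural continuation.

\section*{Appendix: Remaining Proofs}

\subsection*{Proof of Proposition~\ref{prop:rel} (Section~\ref{sec:framework})}

\begin{proof}[Proof of the four general relations]
The first is \eqref{eq:le}. The stage iteration stops when $T(D_S)\subseteq S$. As $T(D_S)\subseteq D\setminus S$, its final set is stabilizing, which gives the second.

For the containments, suppose that $S\subseteq\End$. Then $D_S\subseteq D\cup\Delta(\End)$, so
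\[
T(D_S)\subseteq T(D\cup\Delta(\End))\subseteq\End
\]
by monotonicity and the stopping condition for $\End$. Thus neither steps nor stages, started from $\emptyset$, ever leave $\End$.
\end{proof}

\begin{proof}[Proof of strictness and of $\Stage\subsetneq\Step$]
Let $D$ consist of the tuples $a=A(0)$, $b=B(0)$, $e=E(0)$, $f=F(0)$ and $g_i=G(i)$ for $i=1,2,3$. Take the following non-recursive program.\footnote{In the example offered for $\Stage\subsetneq\Step$ in the appendix of \cite{GDR20}, the stage result is $\{R_1(a),R_2(b)\}$ and each step result contains only one of these two tuples. That example gives $|\Stage|<|\Step|$ but not containment.}
\begin{align*}
r_1:\quad \Delta_A(x)&\dl A(x),B(x),E(x)\\
r_2:\quad \Delta_B(x)&\dl B(x),A(x),E(x)\\
r_3:\quad \Delta_F(x)&\dl F(x),B(x),\Delta_A(x)\\
r_4:\quad \Delta_B(x)&\dl B(x),\Delta_F(x)\\
r_5:\quad \Delta_G(y)&\dl G(y),A(x),\Delta_B(x)
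\end{align*}
Here $T(D)=\{a,b\}$ and $\{e\}$ is stabilizing, so $|\Ind|=1$. Every rule needs $a$ or $b$ to be present, so $\Stage=\{a,b\}$.

A sequence of steps that begins with $a$ must continue with $f$ and then $b$, and it stops there. One that begins with $b$ can afterwards use only $r_5$, and it stops at $\{b,g_1,g_2,g_3\}$. Hence $\Step=\{a,b,f\}$.

End semantics adds $a,b$ in its first round and $f,g_1,g_2,g_3$ in its second, and no rule deletes $e$. Altogether, $|\Ind|<|\Stage|$ and $\Stage\subsetneq\Step\subsetneq\End$.
\end{proof}

\begin{proof}[Proof of $\Step\subsetneq\Stage$]
Apply rule~\eqref{eq:rule} to $D=\{L(v),\,L(\bar v),\,C(v,\bar v,\bar v),\,C(\bar v,v,v)\}$. The first stage deletes both $L$-tuples. A single step deletes one of them, and this already stabilizes the database.
\end{proof}

\end{document}
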